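# Meeting in the Middle: A Simpler Proof that Stateful Retraining Converges

Claude

*Autonomous unpublished manuscript*

**Abstract.** A population that reacts to a deployed classifier may also carry the effects of earlier ones. Brown, Hod, and Kalemaj (AISTATS 2022) proved that *repeated risk minimization* still converges linearly to an equilibrium, provided that the reaction is not too sensitive. We give a simpler proof of their theorem, with the same constant and for an arbitrary closed convex set of classifiers. We move two optimal classifiers toward each other and follow the sum of their losses on one pair of data points. A single inequality for this function of one variable, averaged over the data, shows that retraining is a contraction. The proof does not differentiate the risk, and it needs neither optimality conditions nor transport duality.

## 1 INTRODUCTION

When a lender changes its scoring rule, borrowers adjust their finances. The lender then retrains on the adjusted data, and the borrowers react again. Does this process settle down?

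Perdomo, Zrnic, Mendler-Dünner, and Hardt (2020) gave conditions under which it does, for a population that responds only to the latest classifier. Brown, Hod, and Kalemaj (2022) allowed the response to depend on the population's current state as well. Their main theorem rests on an estimate that they import from Perdomo et al.: nearby distributions have nearby risk minimizers. We prove the theorem, including this estimate, directly from the definition of a minimizer.

### 1.1 The Framework

In round $t$ of the model of Brown et al., an institution publishes a classifier $\theta_t$. The data distribution then moves from $d_{t-1}$ to
$$d_t=\mathtt{Tr}(d_{t-1};\theta_t),$$
where $\mathtt{Tr}$ is a fixed *transition map*. Under repeated risk minimization (RRM), the next classifier $\theta_{t+1}$ minimizes the expected loss, or *risk*, on $d_t$.

### 1.2 Our Results

Our contribution is a proof of the following known theorem.

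**Theorem 1** (Brown et al.; informal, see Theorem 2). *For a smooth, strongly convex loss and a transition map with a small enough Lipschitz constant, there is exactly one equilibrium. RRM comes within distance $\delta$ of it in $O(\log 1/\delta)$ rounds.*

The idea is as follows. Suppose that the optimal classifiers for $d$ and $d'$ are at distance $r$. Move them toward each other at unit speed, and watch their total loss.

Both start at an optimum, so on average the total cannot start out decreasing. Each loss is $\gamma$-strongly convex, so the slope of the total has grown by at least $\gamma r$ when they meet. At that moment they are the same classifier moving in opposite directions. Their slopes therefore cancel, except for the difference between the data, which contributes at most $\beta\,\mathcal W_1(d,d')$ for a $\beta$-smooth loss. Hence
$$\gamma r\le\beta\,\mathcal W_1(d,d').$$

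Appendix A turns this into one chain of three inequalities. As in Brown et al., the theorem then follows from Banach's fixed point theorem, which is the only result that the proof quotes.

### 1.3 Related Work

The estimate above comes from the proof of Theorem 3.5 of Perdomo et al. (2020), and it appears as Lemma 2 in Brown et al. (2022). The shortest earlier proof we know is the streamlined version of Hardt and Mendler-Dünner (2025). Both proofs work with the gradients of the two risks. In addition to strong convexity and smoothness, they use three tools:

1. differentiation under the expectation, to identify the gradient of the risk with the expected gradient of the loss;
2. the first-order optimality condition at each minimizer;
3. the Kantorovich–Rubinstein formula (its easy direction suffices), to compare expected gradients.

Hardt and Mendler-Dünner set the expected gradient at a minimizer to zero. Minimizers on the boundary require the variational inequality used by Perdomo et al. Our proof uses none of the three tools and does not distinguish the boundary from the interior.

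Drusvyatskiy and Xiao (2023, Lemmas 2.1 and 2.2) bound the deviation between risk gradients and integrate it to compare differences of risks. Combining the latter bound with quadratic growth around a minimizer gives another route to the estimate, in the tradition of Bonnans and Shapiro (2000). Among recent works, Anagnostides et al. (2026) carry the argument of Perdomo et al. over to general norms, and Rodemann et al. (2026) use the estimate to study generalization in the stateful model.

The device of moving two minimizers toward each other and adding their minimality inequalities is borrowed from Bousquet and Elisseeff (2002, Lemma 20). They use it to bound the effect of deleting one training example on a regularized learner. What we add is to bound the slope at the meeting point for a single pair of data points, and only then to average over a coupling.

## 2 FRAMEWORK AND MAIN RESULTS

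The definitions in this section are those of Brown et al. Classifiers lie in a nonempty closed convex set $\Theta\subseteq\mathbb R^p$, and instances lie in $\mathcal Z\subseteq\mathbb R^m$. Norms are Euclidean, and $\nabla$ is the gradient in $\theta$. The space $\Delta(\mathcal Z)$ of distributions carries the Wasserstein distance
$$\mathcal W_1(d,d')=\inf\ \mathbb E\|z-z'\|.$$
The infimum is over *couplings*, that is, joint laws of $(z,z')$ with $z\sim d$ and $z'\sim d'$.

We keep two conventions on which the original statement and proof rely: $\mathcal W_1$ is a complete metric on $\Delta(\mathcal Z)$, and each risk $\theta\mapsto\mathbb E_{z\sim d}\,\ell(z;\theta)$ is finite and attains its minimum. Appendix B checks them in the usual setting.

**Definition 1** (Joint sensitivity). The transition map is *$\varepsilon$-jointly sensitive* if, for all $d,d',\theta,\theta'$,
$$\mathcal W_1\big(\mathtt{Tr}(d;\theta),\mathtt{Tr}(d';\theta')\big)\le\varepsilon\cdot\operatorname{dist}\big((d,\theta),(d',\theta')\big),$$
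where $\operatorname{dist}\big((d,\theta),(d',\theta')\big)=\mathcal W_1(d,d')+\|\theta-\theta'\|$.

**Definition 2** (Strong convexity). For $\gamma>0$, the loss is *$\gamma$-strongly convex* if, for all $z,\theta,\theta'$,
$$\ell(z;\theta)\ge\ell(z;\theta')+\nabla\ell(z;\theta')^\top(\theta-\theta')+\tfrac\gamma2\|\theta-\theta'\|^2.\tag{1}$$

**Definition 3** (Smoothness). The loss is *$\beta$-jointly smooth* if $\nabla\ell$ is $\beta$-Lipschitz in each argument. We need only the condition on the data:
$$\|\nabla\ell(z;\theta)-\nabla\ell(z';\theta)\|\le\beta\|z-z'\|.\tag{2}$$

### 2.1 Repeated Risk Minimization and Stable Pairs

**Definition 4** (RRM map). Let $G(d)$ be a minimizer over $\Theta$ of the risk on $d$. The *RRM map* is
$$f(d,\theta)=\big(\mathtt{Tr}(d;\theta),\,G(\mathtt{Tr}(d;\theta))\big),$$
so that one round of RRM reads $(d_t,\theta_{t+1})=f(d_{t-1},\theta_t)$.

**Definition 5** (Stable pair). A pair $(d,\theta)$ is *stable* if $\mathtt{Tr}(d;\theta)=d$ and $\theta=G(d)$.

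**Theorem 2** (Brown et al., 2022, Theorem 4). *Let $\mathtt{Tr}$ be $\varepsilon$-jointly sensitive, let $\ell$ be $\beta$-jointly smooth and $\gamma$-strongly convex, and put $\alpha=\varepsilon(1+\beta/\gamma)$.*

*(a) For all $d,d'\in\Delta(\mathcal Z)$ and $\theta,\theta'\in\Theta$,*
$$\operatorname{dist}\big(f(d,\theta),f(d',\theta')\big)\le\alpha\cdot\operatorname{dist}\big((d,\theta),(d',\theta')\big).$$

*(b) If $\alpha<1$, then $f$ has exactly one fixed point $(d_{\mathrm S},\theta_{\mathrm S})$, and it is the only stable pair. From any start $(d_0,\theta_1)$, RRM satisfies*
$$\operatorname{dist}\big((d_t,\theta_{t+1}),(d_{\mathrm S},\theta_{\mathrm S})\big)\le\alpha^t\operatorname{dist}\big((d_0,\theta_1),(d_{\mathrm S},\theta_{\mathrm S})\big).$$

## 3 DISCUSSION

No proof of Theorem 2 can avoid the estimate on risk minimizers, since that estimate is the case $\mathtt{Tr}(d;\theta)=d$, $\varepsilon=1$, $\theta=\theta'$ of part (a). Earlier proofs of it are short once their tools are granted. The gain here is that a few lines suffice without those tools.

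In fact, our proof uses nothing about $\nabla\ell$ beyond (1) and (2), so it applies to any choice of subgradients that satisfies them. The next example uses this to show that the optimality condition has been removed, and is not being rederived along the way.

**Example 1** (The optimality condition may fail). Let $\Theta=\mathcal Z=\mathbb R$ and $\ell(z;\theta)=\theta^2/2-z\theta+|\theta|$. The subgradient $\theta-z+\operatorname{sign}\theta$ satisfies (1) and (2) with $\beta=\gamma=1$, so our proof applies unchanged.

However, no choice of subgradients $g$ satisfies $\mathbb E_{z\sim d}\,g(z;G(d))=0$ for every $d$. The point mass at $0$ and the uniform distribution on $\{0,2\}$ both have minimizer $0$. The condition would thus force $g(0;0)=g(2;0)=0$, whereas $g(2;0)\in[-3,-1]$. Gradient-based proofs handle this loss by splitting off $|\theta|$ as a regularizer, as in Drusvyatskiy and Xiao (2023). $\square$

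## A PROOFS OF THEOREMS

**Lemma 1.** *Assume (1) and (2). If $\theta$ and $\theta'$ minimize the risk over $\Theta$ on $d$ and $d'$ respectively, then*
$$\gamma\|\theta-\theta'\|\le\beta\,\mathcal W_1(d,d').$$

*Proof.* We may assume that $\theta'=\theta+ru$ with $r>0$ and $\|u\|=1$. For instances $z,z'$, let
$$h(s)=\ell(z;\theta+su)+\ell(z';\theta'-su),\qquad 0\le s\le r/2.$$
Each summand is $\gamma$-strongly convex in $s$, so $h'$ increases at rate at least $2\gamma$. (To see this, add (1) to its copy with the two classifiers exchanged.) At $s=r/2$ both classifiers equal the midpoint $c$, so (2) gives
$$h'(r/2)=u^\top\big(\nabla\ell(z;c)-\nabla\ell(z';c)\big)\le\beta\|z-z'\|.$$
Therefore, for $0<s<r/2$,
$$\frac{h(s)-h(0)}{s}\ \le\ h'(s)\ \le\ h'(r/2)-\gamma(r-2s)\ \le\ \beta\|z-z'\|-\gamma(r-2s).$$

Average over any coupling of $d$ and $d'$. The left side has nonnegative mean, because $\theta$ and $\theta'$ minimize their risks and the segment between them lies in $\Theta$. Thus $\gamma(r-2s)\le\beta\,\mathbb E\|z-z'\|$. Let $s\to0$ and take the infimum over couplings. $\square$

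The case $d=d'$ shows that the minimizer $G(d)$ is unique.

### A.1 Proof of Theorem 2

This last step follows Brown et al. Put $e=\mathtt{Tr}(d;\theta)$ and $e'=\mathtt{Tr}(d';\theta')$. By Lemma 1 and joint sensitivity,
$$\begin{aligned}
\operatorname{dist}\big(f(d,\theta),f(d',\theta')\big)&=\mathcal W_1(e,e')+\|G(e)-G(e')\|\\
&\le(1+\beta/\gamma)\,\mathcal W_1(e,e')\ \le\ \alpha\cdot\operatorname{dist}\big((d,\theta),(d',\theta')\big).
\end{aligned}$$
This is part (a).

Banach's theorem states that an $\alpha$-Lipschitz self-map of a nonempty complete metric space, with $\alpha<1$, has exactly one fixed point. Apply it to $f$ on $\Delta(\mathcal Z)\times\Theta$, which is complete because both factors are. The equation $f(d,\theta)=(d,\theta)$ says precisely that $(d,\theta)$ is stable. Applying part (a) $t$ times, with the fixed point as the second pair, gives the rate in part (b). $\square$

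## B THE STANDING CONVENTIONS

The proof above is complete under the conventions of Section 2. For reference, we check them when $\mathcal Z$ is closed, $\Delta(\mathcal Z)$ is the set of Borel probability measures on $\mathcal Z$ with finite first moment, and $\ell$ is measurable in $z$.

*Completeness.* On any complete separable metric space, the Borel probability measures with finite first moment form a complete metric space under $\mathcal W_1$ (Villani, 2009, Theorem 6.18).

*Finite risks.* Fix $\theta^\circ\in\Theta$ and replace the loss by $\ell(z;\theta)-\ell(z;\theta^\circ)$. This changes neither the hypotheses nor the minimizers of any finite risk. By (1), the new loss lies between $\nabla\ell(z;\theta^\circ)^\top(\theta-\theta^\circ)$ and $\nabla\ell(z;\theta)^\top(\theta-\theta^\circ)$. Both bounds are Lipschitz in $z$ by (2), and hence integrable.

*Existence of minimizers.* Averaging (1) shows that, at each point of $\Theta$, the risk is touched from below by a quadratic with leading term $\frac\gamma2\|\theta\|^2$. The risk is therefore lower semicontinuous with bounded sublevel sets, so it attains its minimum on the closed set $\Theta$.
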